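# Faster Simplex Pivots for Structured Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a deterministic implementation of the simplex method for linear programs with $n$ equations and $m$ variables. Suppose that, in every tableau visited, any $k$ rows contain at most $\delta k$ distinct columns and any $k$ columns contain at most $\delta^* k$ distinct rows. Given the first tableau, $K$ iterations of the primal or dual method with Dantzig's rule take $\tilde O(nm+K\delta\delta^*)$ exact arithmetic operations. The implementation need not be told $\delta$, $\delta^*$, or any structure of the matrix. For integer matrices with bounded subdeterminants, and more generally whenever all tableaus have a bounded common denominator, the amortized time per iteration is $\tilde O(\sqrt{nm})$, the square root of the size of the tableau. For totally unimodular matrices we reduce it to $\tilde O(\sqrt m)$ after polynomial preprocessing. This matches, up to logarithmic factors, the bound known for general networks.

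**Keywords:** Simplex algorithm, dynamic trees, subdeterminants, total unimodularity.

## 1 Introduction

The running time of the simplex method is the number of pivots multiplied by the time per pivot. This paper concerns the second factor. We consider the linear program

$$\min\{cx : Ax=b,\ l\le x\le u\},$$

where $A$ is an $n\times m$ matrix of rank $n$, and $1\le n<m$. The *tableau* of a basis $B$ with nonbasic set $N$ is $M=A_B^{-1}A_N$. Updating it directly takes $O(nm)$ time. The revised simplex method takes $O(n^2)$ time plus the time to read $A$. With fast matrix multiplication, van den Brand [5] obtains a little more than $n^{3/2}$ per pivot when $m=O(n)$.

Much better bounds are known for networks, where a basis is a spanning tree. Goldberg, Grigoriadis, and Tarjan [12] applied the dynamic trees of Sleator and Tarjan [19] to a simplex algorithm for maximum flow. Aggarwal, Kaplan, Orlin, and Tarjan [1] extended dynamic trees so that Orlin's pivot rule [15] for minimum cost flow runs in $O(\log n)$ time per pivot; see also [21]. Eppstein [10] implemented Dantzig's rule and the dual network simplex pivot in $O(\sqrt m)$ time, and also treated generalized networks. Xu and Ding [23] give an $O(n)$ expected bound for transportation problems. All these methods work on the underlying graph.

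We show that fast pivots do not require a graph. The *column density* of a matrix is the least $\delta$ such that, for every $k\ge1$, any $k$ rows form a submatrix with at most $\delta k$ distinct columns. The *row density* is the column density of the transpose. Let $\delta$ and $\delta^*$ be the largest column and row densities among the tableaus that a run visits. Given the first tableau, we execute $K$ iterations with Dantzig's rule in $\tilde O(nm+K\delta\delta^*)$ time (Theorem 1). This leads to the following amortized bounds per iteration.

- The time is $\tilde O(\Delta^2\sqrt{nm})$ if $A$ is integral and its $n\times n$ subdeterminants are at most $\Delta$ in absolute value (Theorem 2).
- It is $\tilde O(\sqrt{nm})$ if the entries of all tableaus are multiples of $1/g$ for a fixed integer $g$. It is polylogarithmic if, in addition, the matroid of $A$ excludes a fixed clique and its dual as minors (Theorem 2).
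- It is $\tilde O(\sqrt m)$, after polynomial preprocessing, if $A$ is totally unimodular (Theorem 3).

We know of no earlier near-linear bound for matrices with bounded subdeterminants, and of no earlier sublinear bound for all totally unimodular matrices.

The method keeps the rows and the columns of the tableau in two search trees. As in [1] and [19], a value is stored as its difference from the value at the parent, but we do this in both directions at once. A pivot then changes few stored numbers, provided that its row and column consist of few runs of equal entries. Orders with few runs go back to Chazelle and Welzl [7], and related orders have been used for matrix products in [4] and [2]. The difficulty is that one pivot can change every entry of the tableau, and so spoil both orders. We repair them by repeated stable sorting, the operation underlying Durbin's positional Burrows–Wheeler transform [9]. Our bound on the sorting work adapts an argument of Kempa and Kociumaka [13] for strings.

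Throughout, arithmetic is exact and has unit cost. We write $L=\lceil\log_2 m\rceil$, and $\tilde O$ hides powers of $L$. Matroid terminology follows Oxley [16].

Section 2 reviews the simplex iteration and proves two counting lemmas. Section 3 describes the data structure, and Section 4 uses it to implement the simplex method. Section 5 bounds the densities. Section 6 treats totally unimodular matrices, and Section 7 concludes.

## 2 The Simplex Tableau

Each nonbasic variable $j$ is at a bound. Let $\sigma_j=1$ at the lower bound and $\sigma_j=-1$ at the upper bound, and let $\bar c_j$ be the reduced cost. We use Dantzig's rule in the following two forms, with ties broken by least index.

A *primal iteration* selects the column $q$ with the most negative $\sigma_q\bar c_q$. It moves $x_B$ in the direction $-\sigma_qM_{\cdot q}$ until some variable reaches a bound. A *dual iteration* selects the row $p$ with the largest bound violation. It then minimizes $|\bar c_j/M_{pj}|$ over the columns for which $\sigma_jM_{pj}$ has the sign that reduces the violation.

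We regard rows and columns as fixed positions, so that the entering and leaving variables trade places. A pivot on $\alpha=M_{pq}\ne0$ is then the update

$$M'=M-\frac{vw^T}{\alpha},\qquad v=M_{\cdot q}-e_p,\qquad w=M_{p\cdot}+e_q, \tag{1}$$

where $e_p$ and $e_q$ are unit vectors.

A *record* of a run is a chronological sequence of vectors indexed by the columns. It contains one zero vector for each pivot. Each of its other terms is a row, or a difference of two rows, of the tableau current at that moment.

**Lemma 1** *On any $k$ consecutive terms of a record, the columns take at most $3\delta k$ distinct $k$-tuples of values. The same holds with rows and columns interchanged and $\delta^*$ in place of $\delta$.*

**Proof:** Let $I$ contain the pivot rows of these terms and the rows used to form the other terms. Let $J$ contain the pivot columns. Then $|I|\le2k$ and $|J|\le k$.

For $j\ne q$, equation (1) reads $M'_{ij}=M_{ij}-v_iM_{pj}/\alpha$. Thus two columns outside $J$ that agree on $I$ before the first term continue to agree on $I$ throughout, and they have the same tuple. There are therefore at most $\delta|I|+|J|\le3\delta k$ tuples. For rows, use $M'_{ij}=M_{ij}-M_{iq}w_j/\alpha$, which holds for $i\ne p$. □

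Let $y$ be a vector indexed by an ordered list of items. A *break* of $y$ is a pair of adjacent items with different values. The breaks divide the list into *runs*. Sorting the list stably by $y$ only permutes these runs.

**Lemma 2** *Let $y_1,\dots,y_T$ be vectors on $s\le m$ items, and let $\beta\ge1$. Suppose that, for every $k$, the items take at most $\beta k$ distinct tuples on any $k$ consecutive vectors. Start from any order. At step $t$, count the breaks of $y_t$ and then sort stably by $y_t$. The total count is at most $2sL+15\beta TL^2$.*

**Proof:** Before step $t$, the list is sorted lexicographically by $(y_{t-1},\dots,y_1)$. The *age* of a break at step $t$ is the largest $a\le t-1$ such that its two items agree on $y_{t-1},\dots,y_{t-a}$. The break is *old* if $a\ge\min\{s,t-1\}$. If it is not old, its items differ on $y_{t-1-a}$.

We use the following charging scheme twice. Fix a block of consecutive steps, and a partition of the items into *atoms* on which every vector of the block is constant. Before step $t$, group the atoms by their values on the earlier vectors of the block. Step $t$ refines these groups. If the two items of a break were in one group, then one of their atoms moves to a group with at most half as many atoms. Charge the break to that atom. An atom is charged in at most $L$ steps of the block.

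*Old breaks.* Use blocks of $s$ steps, with single items as atoms. The items of an old break are in one group, and an item belongs to at most two breaks per step. Hence there are at most $2sL\lceil T/s\rceil\le2sL+2TL$ old breaks.

*Other breaks of age zero.* Such a break separates two values of $y_{t-1}$, by which the list has just been sorted. There are at most $\beta T$ of them.

*Other breaks of age in $[k,2k)$.* Here $k$ is a power of two with $k<s$ and $k\le T$. Use blocks of $k$ steps. Define the atoms by their values on the block and on the $2k$ steps before it, as far as these exist. There are at most $3\beta k$ atoms. Since the age is at least $k$, the two items of the break are in one group.

Fix a step $t$ and an atom. Consider all items that agree with the atom on those defining vectors that precede step $t$. They form an interval of the list. Since the age is less than $2k$, the items of the break differ on one of these vectors. A break charged to the atom is therefore at one of the two ends of the interval. So a block has at most $6\beta kL$ such breaks, and the at most $2T/k$ blocks have at most $12\beta TL$.

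There are at most $L$ values of $k$. The total is at most $2sL+2TL+\beta T+12\beta TL^2$. □

## 3 The tableau data structure

The data structure maintains an order of the rows and an order of the columns. It provides three operations.

*get-row(i)*: Return the runs of row $i$ of $M$, with their values.

*get-column(j)*: Return the runs of column $j$ of $M$, with their values.

*pivot(p, q)*: Apply (1). The two orders may change.

Each order is held in a red-black tree with one node per item and with subtree sizes. A path from a node to the root has at most $2L$ nodes. A split or a concatenation takes $O(L)$ time and changes $O(L)$ parents [20].

The *difference form* of a vector $y$ has the entry $y_j-y_{parent(j)}$ at a nonroot node $j$, and $y_j$ at the root. Thus $y_j$ is the sum of these entries over the ancestors of $j$, including $j$ itself. The *size* of $y$ is the number of nonzeros in its difference form.

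**Lemma 3** *If $y$ has $r$ breaks and size $z$, then $r\le2z$ and $z\le1+2Lr$. The runs of $y$ can be computed from its difference form in $O((z+1)L)$ time.*

**Proof:** A nonzero at $j$ adds a constant to the subtree of $j$, which is an interval. Finding and sorting the ends of these $z$ intervals gives the runs and the first inequality.

Conversely, a nonzero at a nonroot node $j$ requires a break between $j$ and its parent. Each gap between adjacent items corresponds to a missing child in the tree. For a gap between $j$ and its parent, this missing child lies below $j$. Thus one break accounts for at most $2L$ nonzeros. □

Let $R$ and $C$ be the linear maps that produce the difference forms for the row tree and the column tree. Instead of $M$, we store the nonzeros of

$$H=RMC^T.$$

They are kept in search trees by row and by column, together with their counts. Accessing an entry takes $O(L)$ time.

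The difference form of row $i$ of $M$ is the sum of the rows of $H$ at the ancestors of $i$. In the other direction, row $i$ of $H$ is the difference form of row $i$ of $RM$, which is a row of $M$ or a difference of two rows. So if all rows of $M$ have size at most $z\ge1$, then the rows of $H$ have at most $2z$ nonzeros, and *get-row* takes $O(zL^2)$ time. The same holds for columns.

The procedure in Figure 1 makes the rows of $M$ small by reordering the $s=m-n$ columns. It keeps an estimate $d$ of $\delta$, initially 1, and uses the thresholds

$$\tau=90dL^2,\qquad \theta=1+2L\tau.$$

It also keeps two counters, *breaks* and *pivots*, initially zero. The procedure Repair-Rows is symmetric, with $s=n$ and with its own estimate and counters.

```
Procedure Repair-Columns
begin
  while some row i of H has more than θ nonzeros do
  begin
    compute the runs of y := row i of RM from row i of H;
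    split the column tree into these runs;
    concatenate the runs, stably sorted by value;
    recompute column j of H for each j whose parent has changed;
    breaks := breaks + (number of breaks of y before the sort);
    if breaks > 4sL + τ·pivots then
      begin d := 2d; breaks := 0; pivots := 0; end
  end
end
```

Figure 1: Repairing the column order

The new column $j$ of $H$ is $RM_{\cdot j}-RM_{\cdot j'}$, where $j'$ is the new parent of $j$. The second term is omitted at the root. We compute all these columns from the old parents and the old $H$ before overwriting any of them.

To initialize, we choose arbitrary orders, compute $H$, and call Repair-Columns and then Repair-Rows. Figure 2 shows the pivot.

```
Procedure pivot(p, q)
begin
  compute Rv, Cw and α of equation (1) from row p and column q;
  H := H − (Rv)(Cw)^T / α;
  increase both pivot counters by one;
  Repair-Columns;
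  Repair-Rows;
end
```

Figure 2: Performing a pivot

**Lemma 4** *The estimate $d$ never exceeds $2\delta$. During the initialization and the first $K\ge0$ pivots, the vectors sorted by Repair-Columns have $O(sL^2+K\delta L^2)$ breaks in total. When the procedure returns, every row of $M$ has size at most $\kappa$, where $\kappa=O(\delta L^4)$.*

**Proof:** Call a period with a fixed value of $d$ an *epoch*. Suppose that $d\ge\delta$, and that the epoch has so far contained $K'$ pivots and $F$ sorts with $X$ breaks in total. The sorted vectors, with a zero vector inserted for each pivot, are consecutive terms of a record. Sorting by a zero vector does nothing, so Lemmas 1 and 2 give

$$X\le2sL+45\delta L^2(K'+F)\le2sL+\tfrac{\tau}{2}(K'+F).$$

By Lemma 3, a vector of size greater than $\theta$ has more than $\tau$ breaks. Hence $\tau F\le X$, and so $X\le4sL+\tau K'$. The estimate is therefore doubled only when $d<\delta$. Since $\delta\le m$, there are $O(L)$ epochs.

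One sort adds fewer than $s$ breaks. The test in Figure 1 thus limits any epoch with $K'$ pivots to $4sL+s+\tau K'$ breaks. Adding over the epochs gives the stated total, and shows that the loop terminates. At termination, the difference form of a row of $M$ is a sum of at most $2L$ rows of $H$. It has at most $2L\theta=O(\delta L^4)$ nonzeros. □

The symmetric statement holds for Repair-Rows, with a bound $\kappa^*=O(\delta^*L^4)$ on the sizes of the columns. The next lemma is the reason that one call of each procedure suffices.

**Lemma 5** *Between operations, the rows of $M$ have size at most $\kappa$ and the columns have size at most $\kappa^*$. Within a pivot, the columns have size at most $2\kappa^*+3$ throughout Repair-Columns, and the rows have size at most $\kappa$ throughout Repair-Rows.*

**Proof:** The size of a row of $M$ depends only on $M$ and the column tree. Repair-Rows changes neither, so it preserves the bound established by Repair-Columns, even though it changes $H$. This proves the first and last claims.

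A unit vector has size at most 3, so the vector $v$ in (1) has size at most $\kappa^*+3$. Each new column is an old column plus a multiple of $v$. Its size is at most $2\kappa^*+3$, and Repair-Columns does not affect it. □

## 4 Implementation of the simplex method

We keep the reduced costs in a second search tree that follows the column order. Each subtree records the least $\sigma_j\bar c_j$, separately for $\sigma_j=1$ and $\sigma_j=-1$. A similar tree on the rows holds the basic values, with the least $x_i-l_i$ and the least $u_i-x_i$ in each subtree. By the usual technique of deferred additions, these trees support the following in $O(L)$ time: adding a constant on an interval, finding a minimum on an interval, changing one item, splitting, and concatenating.

Dantzig's choice is read at a root. In a ratio test, the denominator is constant on each run of the pivot column or row, so one interval query per run suffices. The basic values change by a multiple of the pivot column, and the reduced costs by a multiple of the pivot row. This takes one interval addition per run, followed by changes at positions $p$ and $q$. If the entering variable only moves to its other bound, no pivot is needed.

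We now account for the time of $K$ iterations.

- **Time for one sort:** Suppose that the sorted vector has $r$ breaks, and that all columns of $M$ have size at most $z\ge1$. By Lemma 3, its runs are found in $O(rL^2)$ time. The splits and concatenations change $O(rL)$ parents. Each changed parent requires two columns of $M$ in difference form, at a cost of $O(zL^2)$. The time is $O(zL^3)$ per break. We may always take $z\le n$.

- **Time for initialization:** Building $H$ takes $O(nmL)$ time. By Lemma 4 with $K=0$, the first column repair has $O(mL^2)$ breaks, each costing $O(nL^3)$. The first row repair is symmetric. The total is $O(nmL^5)$.

- **Time for the later repairs:** By Lemmas 4 and 5, the column repairs take
$$O\big((mL^2+K\delta L^2)\cdot\min\{n,\kappa^*\}\cdot L^3\big)=O(nmL^5+K\delta\delta^*L^9).$$
The row repairs have the same bound.

- **Time for the rank-one updates:** A pivot changes at most $(\kappa+3)(\kappa^*+3)$ entries of $H$. This takes $O(\delta\delta^*L^9)$ time.

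- **Time for pricing and ratio tests:** Extracting the pivot row and column, and performing the interval operations, takes $O((\kappa+\kappa^*)L^2)$ time per iteration.

These bounds prove our main theorem.

**Theorem 1** *Let the tableau of a starting basis be given. Let $\delta$ and $\delta^*$ be the largest column and row densities of the tableaus visited. Then $K$ primal or dual iterations with Dantzig's rule can be executed deterministically, without knowledge of $\delta$ and $\delta^*$, in*
$$O(nm\log^5m+K\delta\delta^*\log^9m)$$
*time. The same bound holds for any online sequence of $K$ operations get-row, get-column, and pivot.*

With $O(m)$ further time per iteration, we can write out the pivot row and column and keep a fixed number of cost vectors and right-hand sides explicitly. This implements Bland's rule, the random edge rule, and the shadow vertex rule in $\tilde O(m+\delta\delta^*)$ amortized time.

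## 5 Matrices with small densities

We use two published bounds. An integer matrix of full row rank is *$\Delta$-modular* if its maximal square submatrices have determinants at most $\Delta$ in absolute value. Lee, Paat, Stallknecht, and Xu [14] proved that such a matrix with $k$ rows has $O(\Delta^2k^2)$ distinct columns.

The second bound is the growth rate theorem of Geelen, Kung, and Whittle [11]. Let $\mathcal M$ be a minor-closed class of matroids. Suppose that it does not contain all simple matroids of rank two, and that for no finite field does it contain all matroids representable over that field. Then its simple members of rank $k$ have $O(k^2)$ elements. If it also fails to contain all graphic matroids, they have $O(k)$ elements. The constants depend only on $\mathcal M$.

We call the graphic matroid of the complete graph on $h$ nodes the *$h$-clique*.

**Theorem 2** *In Theorem 1 the product $\delta\delta^*$ has the following bounds.*

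*(a) If $A$ is $\Delta$-modular, it is $O(\Delta^2\sqrt{nm})$.*

*(b) Fix a positive integer $g$. If $gM$ is integral for every tableau $M$ of $A$, it is $O(\sqrt{nm})$.*

*(c) Assume (b), and fix $h$. If the matroid of $A$ excludes the $h$-clique or its dual as a minor, the product is $O(\sqrt m)$. If it excludes both, the product is $O(1)$.*

*The constants in (b) and (c) depend only on $g$ and $h$.*

**Proof:** Suppose that any $k$ rows of $M$ or of $M^T$ have at most $\gamma k^2$ distinct columns. Since $\min\{\gamma k^2,m\}\le k\sqrt{\gamma m}$, we get $\delta\le\sqrt{\gamma m}$. Similarly $\delta^*\le\sqrt{\gamma n}$.

(a) Let $D$ consist of $k$ rows of $M$ or $M^T$. Up to sign, the maximal minors of $[I_k\ D]$ are subdeterminants of $M$, including the empty one. Each has the form $\pm\det A_{B'}/\det A_B$ for a set $B'$ of $n$ columns. Express the columns of $[I_k\ D]$ in a basis of the lattice that they generate. The resulting matrix is integral. Its maximal minors have greatest common divisor one, and are proportional to the integers $\pm\det A_{B'}$. It is therefore $\Delta$-modular, and [14] gives $\gamma=O(\Delta^2)$.

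(b) If $\alpha\ne0$ is an entry of a tableau, then $1/\alpha$ is an entry of an adjacent tableau. Hence $|\alpha|\le g$, and the entries take at most $f=2g^2+1$ values.

Every rank-two minor of the matroid of $A$ is represented by some columns of $[I_2\ D]$, where $D$ consists of two rows of a tableau. It has at most $f^2+2$ parallel classes. The same holds for the dual matroid, whose tableaus are the matrices $-M^T$. Let $\mathcal M$ be the class of real-representable matroids with this bound on their rank-two minors. It is minor-closed, and it contains no finite projective plane. The growth rate theorem therefore applies.

Any $k$ rows of $M$ or $M^T$ represent a member of $\mathcal M$ of rank at most $k$. Their nonzero columns fall into $O(k^2)$ parallel classes. Each class contains at most $f$ distinct vectors, so $\gamma=O(1)$.

(c) Apply the linear case of the growth rate theorem to the members of $\mathcal M$ that have no $h$-clique minor. Excluding the $h$-clique gives $\delta=O(1)$, and excluding its dual gives $\delta^*=O(1)$. □

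For integral $A$, the hypothesis of (b) holds whenever all vertices are multiples of $1/g$ for all integral $b$, $l$, and $u$. To see this, take $b=0$, fix one nonbasic variable at one and the others at zero, and give the basic variables wide bounds. The half-integral relaxations of matching and vertex cover are examples. Network matrices satisfy (c), since a graphic matroid has no minor dual to the 5-clique. Thus Theorem 1 recovers Eppstein's bound, amortized and up to logarithmic factors, from the tableau alone.

The data structure also performs Gaussian elimination.

**Corollary 1** *A nonsingular $n\times n$ integer matrix $D$ whose subdeterminants of all orders are at most $\Delta$ in absolute value can be inverted deterministically in $\tilde O(\Delta^2n^2)$ time.*

**Proof:** The matrix $[I\ D]$ is $\Delta$-modular, and the tableau of the basis $I$ is $D$. Bring the columns of $D$ into the basis one at a time, always removing a column of $I$. This is possible because $D$ is nonsingular. After $n$ pivots the tableau is $D^{-1}$, up to known permutations. Read it by $n$ calls of *get-row*. □

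## 6 Totally unimodular matrices

A totally unimodular matrix can combine a network with the dual of a network, so both densities can be of order $\sqrt m$. We separate such parts by Seymour's decomposition and apply Theorem 1 to each of them.

Call a family of vectors *unimodular* if every member has coordinates $0,\pm1$ in every basis chosen from the family. Equivalently, every minimal linear dependence can be scaled to have coefficients $\pm1$. The columns of a totally unimodular matrix form such a family.

In the *pricing problem* we maintain a basis $B$ of a unimodular family $(a_e)$, and numbers $c_e$ for $e\in B$. They define a linear function $\pi$ by $\pi(a_e)=c_e$. Each *signed vector* $a=\pm a_e$ has a key $k(a)$, which may be infinite. An operation changes a key, changes one $c_e$, or exchanges one member of the basis. After each operation we report the minimum of $k(a)-\pi(a)$. Every minimum below is stored with the least index that attains it.

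**Lemma 6** *If $A$ is totally unimodular, a primal or dual iteration reduces to $O(1)$ operations on two instances of the pricing problem.*

**Proof:** The first instance uses the columns of $A$ and the costs of the basic variables. For nonbasic $j$, the signed vector $\sigma_ja_j$ has key $\sigma_jc_j$. All other keys are infinite. The reported value is the least $\sigma_j\bar c_j$.

The second instance uses a totally unimodular matrix $A^*$ whose row space is the kernel of $A$. The nonbasic variables form a basis of $A^*$. Fix $x^0$ with $Ax^0=b$, and give each nonbasic $j$ the number $x_j-x^0_j$. Then $\pi(a^*_e)=x_e-x_e^0$ for every $e$. For basic $i$, give $a_i^*$ and $-a_i^*$ the keys $u_i-x_i^0$ and $x_i^0-l_i$. The reported value is the least slack of a basic variable.

For a ratio test, temporarily add $\pm\Omega$ to the number of the entering variable in the second instance, or of the leaving variable in the first. Here $\Omega$ is a symbol larger than every real number. Tableau entries are $0,\pm1$, so the values that fall by $\Omega$ are exactly those of the candidates in the ratio test. The minimum identifies the winner. Any single value $\pi(a)$ can be read by temporarily setting $k(a)=-\Omega$. The iteration itself changes $O(1)$ keys, numbers, and basis members. □

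A *triangle* consists of three pairwise independent vectors in a plane. We need the following fact.

(∗) *In a unimodular family, if the span of an independent subfamily $I$ meets the plane of a triangle in a line, then that line contains a member of the triangle.*

Indeed, choose a member $z$ of the triangle outside the line, and express all three members in terms of $I\cup\{z\}$. Their $z$-coordinates are $0,\pm1$ and have a signed sum of zero. One of them is therefore zero.

We also need two known theorems. Let $N_1$ and $N_2$ be binary matroids whose ground sets meet in $Z$. Their *sum* has as elements those of $N_1$ and $N_2$ outside $Z$. Its cycles are the symmetric differences, disjoint from $Z$, of a cycle of $N_1$ and a cycle of $N_2$.

Seymour [18] proved that a regular matroid is graphic, cographic, the rank-five matroid $R_{10}$, or a sum of two regular matroids with fewer elements. In the last case $Z$ is empty, a single nonloop element, or a triangle of both, and it contains no cocircuit of either. Such a decomposition can be found in polynomial time [17], [22]. Camion's theorem (see [16]) implies that two unimodular families with the same matroid differ only by a linear isomorphism and changes of sign. These can be found by comparing tableaus.

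The next lemma is a vector version of the decomposition trees in [8] and [3]. Its gluing step is Brylawski's generalized parallel connection [6].

**Lemma 7** *Let $A$ be totally unimodular. In polynomial time we can find a tree with $O(m)$ nodes, an assignment of the columns of $A$ to its nodes, and a set $Z_\epsilon$ in the column space for every edge $\epsilon$, with the properties below. Let $Y_p$ consist of the columns assigned to node $p$ and a copy of $Z_\epsilon$ for each edge at $p$.*

*(a) Each $Z_\epsilon$ is empty, a nonzero vector, or a triangle.*

*(b) The union of the families $Y_p$ is unimodular. Each $Y_p$ is graphic, cographic, or of rank at most five.*

*(c) The spans of the families on the two sides of $\epsilon$ intersect in the span of $Z_\epsilon$.*

**Proof:** For each regular matroid we construct, by induction, a tree of families satisfying (a), (b), and (c). Each $Z_\epsilon$ will lie, up to signs, in the families at both ends of $\epsilon$. The union will contain a spanning representation of the matroid, and every triangle of that representation will lie, up to signs, in one family. In the three basic cases one node suffices.

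For a sum along $Z$, take the two trees given by induction. In each, some node contains $Z$. Join these nodes, and identify the two copies of the span of $Z$ so that corresponding members agree up to sign. This is possible because the dependence of a triangle has coefficients $\pm1$. Make no other identifications. Property (c) follows.

To prove unimodularity, consider a minimal dependence with nonempty parts $I_1$ and $I_2$ on the two sides. Their spans meet in exactly one line, which lies in the span of $Z$. If $Z$ is a triangle, at least one of the two spans meets its plane only in this line. By (∗), the line contains some $z\in Z$. This also holds if $|Z|=1$. The vector $z$ has coordinates $0,\pm1$ in both $I_1$ and $I_2$, so the dependence has coefficients $\pm1$.

A unimodular family, written in one of its bases, represents the same matroid modulo two. So the two spaces meet in the span of $Z$ modulo two as well. A set of elements outside $Z$ is then a cycle exactly when its two parts have the same sum in the span of $Z$. This is the definition of the sum. The representation spans because $Z$ contains no cocircuit of either part.

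A triangle of the sum has two members on one side. If its third member is on the other side, that member lies in the span of $Z$, and so equals a member of $Z$ up to sign. Thus the triangle is, up to signs, a triangle of one part. This completes the induction.

The two parts of a matroid with $t$ elements are smaller, and together have at most $t+6$ elements. Regular matroids with at most seven elements are graphic. By induction the tree has at most $\max\{1,t-6\}$ nodes.

Finally, identify the representation with the columns of $A$ by Camion's theorem, and assign each column to a node that contains it up to sign. Replace each family by the family $Y_p$ in the statement. This only deletes, duplicates, and negates vectors, and it preserves the three properties. □

A *cluster* is a connected set $S$ of nodes with at most two edges leaving it. Let $Z_S$ be the union of the sets on these edges, and let $V_S$ be its span. Let $U_S$ be the span of the families in $S$, and let $F_S$ be the span of the basic columns assigned to $S$.

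By (c), a vector of $U_S$ that is spanned by the families outside $S$ lies in $V_S$. Expanding a vector of $U_S$ in the basis $B$ therefore shows that

$$U_S=F_S+V_S. \tag{2}$$

The *summary* of $S$ has three parts.

1. The space $W_S=F_S\cap V_S$, with the restriction of $\pi$ to it.
2. A set $J\subseteq Z_S$ that is a basis of $U_S$ modulo $F_S$. It exists by (2), and $|J|\le4$.
3. A list of pairs $(v,\mu)$. Write each signed column $a$ assigned to $S$ as $f+v$, with $f\in F_S$ and $v$ in the span of $J$. For each $v$ that occurs, $\mu$ is the least value of $k(a)-\pi(f)$.

By unimodularity, $v$ has coordinates $0,\pm1$ in $J$. The summary thus has constant size when written in terms of $Z_S$. It depends only on the keys, the basic columns, and their numbers inside $S$. The summary of the whole tree answers the pricing problem.

**Lemma 8** *(a) If only one edge leaves $S$, then $W_S$ is spanned by members of $Z_S$, and each listed $v$ is zero or a member of $\pm Z_S$.*

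*(b) If a cluster $S$ is the disjoint union of two adjacent clusters $S'$ and $S''$, its summary can be computed from theirs in constant time. We assume that the fixed linear relations among $Z_{S'}\cup Z_{S''}$ have been precomputed.*

**Proof:** (a) Only a triangle needs an argument, and the first claim follows from (∗). The second is immediate if $|J|\le1$. If $|J|=2$ and $v\ne0$, the span of $F_S$ and $a$ meets the plane in the line of $v$. By (∗), $v$ is parallel to a member of $Z_S$. Both have coordinates $0,\pm1$ in $J$, so they agree up to sign.

(b) Suppose that $f'+f''=v'+v''$, where the four vectors lie in $F_{S'}$, $F_{S''}$, $V_{S'}$, and $V_{S''}$ respectively. By Lemma 7(c), the vector $f'-v'=v''-f''$ lies in the span of the set on the joining edge. Hence $f'\in V_{S'}$ and $f''\in V_{S''}$. This proves

$$F_S\cap(V_{S'}+V_{S''})=W_{S'}+W_{S''}.$$

The right side and the values of $\pi$ on it are known. Its intersection with $V_S$ is $W_S$. Choose $J\subseteq Z_S$ to complement it in $V_{S'}+V_{S''}$; by (2), this is a valid choice. Reduce each listed vector into the span of $J$, adjust its $\mu$ accordingly, and keep the least $\mu$ for each result. All of this is linear algebra in constant dimension. □

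Root the tree and divide it into heavy paths, as in [19]. A path to the root then contains $O(L)$ light edges. For a node $p$, let $P$ be the cluster consisting of $p$ and the subtrees $S_1,\dots,S_t$ of its light children. Along each heavy path, combine these clusters in a balanced binary tree by Lemma 8(b). It remains to maintain the summary of $P$.

Let $B'$ consist of the basic columns assigned to $p$ and, for each $i$, a basis of $W_{S_i}$ chosen from $Z_{S_i}$. This set is independent. If a vector of $F_P$ is spanned by $Y_p$, then its component in each $F_{S_i}$ lies in $V_{S_i}$, by Lemma 7(c). Hence $B'$ spans $F_P\cap\operatorname{span}Y_p$. Equation (2) for the subtrees gives $U_P=F_P+\operatorname{span}Y_p$. Consequently $J\subseteq Z_P$ is valid for the summary of $P$ exactly when $B'\cup J$ is a basis of $Y_p$.

We keep the tableau of $Y_p$ for this basis in the structure of Section 3. We add a zero vector for each light child, and a duplicate of every member of $Y_p$. These added vectors never become basic, and they carry the keys. The columns assigned to $p$ have their own keys. Each pair $(v,\mu)$ of a light child becomes a key $\mu$ on that child's copy of $v$, which exists by Lemma 8(a). All other keys are infinite.

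Let $\pi_0$ equal $\pi$ on $B'$ and zero on $J$. We store $\pi_0(a)$ and $k(\pm a)\mp\pi_0(a)$ in a search tree on the column order, as in Section 4. Changing $\pi_0$ at one basic vector adds a multiple of one tableau row.

To obtain the list for $P$, overlay the runs of the at most four rows belonging to $J$, and take minima on the resulting intervals. These rows and $\pi_0$, evaluated at $Z_P$, also give $W_P$ and the values of $\pi$ on it.

A pricing operation concerns at most two columns. We recompute from the bottom up the summaries of the clusters that contain them, all with respect to the new basis. The time has two parts.

- **Time at the nodes:** There are $O(L)$ affected clusters $P$. In each, $O(1)$ keys, numbers, and members of $B'$ change. We try the constantly many sets $J$. Each candidate basis differs from the old one in $O(1)$ members, so it is tested on a submatrix of constant size and reached by $O(1)$ pivots. By Lemma 7(b), the family at $p$ excludes the 7-clique or its dual. Theorems 1 and 2(c) give $O(\sqrt m\,L^9)$ amortized time per node. The additive terms of Theorem 1 have a polynomial sum.

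- **Time on the heavy paths:** There are $O(L^2)$ applications of Lemma 8(b), each taking constant time.

Together with Lemma 6, this proves the following result.

**Theorem 3** *If $A$ is totally unimodular, then $K$ primal or dual iterations with Dantzig's rule can be executed deterministically in $m^{O(1)}+O(K\sqrt m\log^{10}m)$ time.*

## 7 Conclusions and Summary

We have shown that the amortized cost of a simplex pivot is at most the product of the two densities of the tableau, up to logarithmic factors. The same implementation applies to every matrix. It takes $\tilde O(\sqrt{nm})$ amortized time per pivot when the subdeterminants are bounded. Combined with Seymour's decomposition, it takes $\tilde O(\sqrt m)$ on every totally unimodular matrix.

The bounds require exact arithmetic, and they say nothing about the number of pivots. We have not tried to minimize the logarithmic factors. We leave open whether the $\tilde O(\sqrt m)$ bound extends to all matrices with bounded subdeterminants.
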